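# A Direct Proof of the Error Bound for Encoded Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed least-squares solver can be protected against node failures by encoding its data with a tight frame. Karakus, Sun and Diggavi bounded the resulting objective error in terms of the lost rows of the frame and the tangent cone of the constraint set. We give a simpler proof of their theorem, with the same constant and the same dependence on the cone. The proof factors a difference of squares and cancels one factor. It needs no first-order optimality condition and no estimate of the distance between the two solutions, so it also covers nonconvex constraints. For convex constraints, a few more lines give a bound that is quadratic, rather than linear, in the perturbation, and determine the worst-case error of unconstrained problems exactly.**

## I. Introduction

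When a large dataset is spread over many machines, the failure of a machine removes some terms from the objective function, and the remaining machines solve a different problem from the intended one. Karakus, Sun and Diggavi [1] proposed to limit this effect by multiplying the data by a tall matrix before distributing it. Their main theorem [1, Theorem 1] bounds the loss in objective value when the rows of this matrix form a tight frame. Their guarantees for equiangular and Paley frames are derived from it.

The proof in [1] adapts the analysis of randomized sketches by Pilanci and Wainwright [2], and is repeated for unconstrained problems in [3, Lemma 1]. It first reduces the objective error to the distance between the two fitted vectors. It then bounds this distance by expanding the encoded objective, adding and subtracting a multiple of the identity, and discarding one term by the convex optimality condition of the original problem. Variants such as the one in [4] improve the constant by using the optimality conditions of both problems.

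Other short arguments are known for bounds that do not involve the cone. Comparing the encoded and original norms at the two solutions gives the standard one-line estimate for sketched least squares (see, *e.g.*, [5, Theorem 3.5]). This is enough for the worst-case corollary in [1], but not for the theorem itself. For unconstrained problems, [6, Theorem C.2] gives an error of second order in the distortion, and [7, Proposition 4.1] obtains the Kantorovich constant through Wielandt's inequality.

In contrast to [1]–[4], we estimate the objective error directly. On the line through the two solutions, the original and encoded objectives are quadratics in one variable. If the original objective is scaled so that the leading coefficients agree, their difference is affine, and its slope is controlled by the quantity that appears in the theorem. The scale factor is a Rayleigh quotient, and we use its classical minimal-residual property [8], which is proved below in one line.

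The paper makes three contributions. First, and mainly, we give this proof of [1, Theorem 1]. Second, we show that convexity, which the theorem turns out not to need, improves its bound from the form $(1+2x)^2$ to $1+x^2$, and we extend the estimate of [7] to all convex constraint sets. Third, we observe that this estimate is attained, which corrects the lower bound stated in [1, Theorem 4].

Section II fixes the model and notation, Section III states the upper bounds, and Section IV gives the matching lower bound. The proofs are in the appendices and rely on no cited result.

## II. Model and Preliminaries

We work in the model of [1]. Given $X\in\mathbb{R}^{n\times d}$, $y\in\mathbb{R}^n$ and $C\subseteq\mathbb{R}^d$, let $\theta^*$ be a solution of

$$\min_{\theta\in C}\ g(\theta),\qquad g(\theta):=\|X\theta-y\|^2. \tag{1}$$

The set $C$ is convex in [1]. Here it is arbitrary unless stated otherwise.

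The rows of an encoding matrix $S\in\mathbb{R}^{n\beta\times n}$ are divided among $m$ nodes, and a set $A\subseteq[m]$ of $e$ nodes fails. Write $S_A$ for the submatrix of lost rows and $S_{A^c}$ for the rest. The surviving nodes compute a solution $\hat\theta$ of

$$\min_{\theta\in C}\ \widetilde g(\theta),\qquad \widetilde g(\theta):=\|S_{A^c}(X\theta-y)\|^2. \tag{2}$$

The *relative error* $\eta^*(S;X,y;A)$ is the least $\eta\ge1$ with $g(\hat\theta)\le\eta\, g(\theta^*)$, and the *worst-case relative error* is

$$\gamma(S,e):=\sup_{X,y}\ \max_{|A|=e}\ \eta^*(S;X,y;A).$$

Set

$$M:=S_{A^c}^\top S_{A^c},\qquad \mu:=\lambda_{\min}(M).$$

The rows of $S$ form a (unit-norm) *tight frame* if they are unit vectors and $S^\top S=\beta I$. In that case

$$M=\beta I-S_A^\top S_A,\qquad \mu=\beta-\lambda_{\max}(S_A^\top S_A). \tag{3}$$

We assume that $\mu>0$ for the failure patterns under consideration. Otherwise the bounds of [1] have a zero denominator and make no assertion.

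Finally, let $\mathcal K$ be the closed convex hull of $\{t(\theta-\theta^*):t\ge0,\ \theta\in C\}$. For a symmetric matrix $P$, let

$$\lambda_{\max}^{X\mathcal K}(P):=\sup\{\|Pv\|: v\in X\mathcal K,\ \|v\|=1\},$$

with the value $0$ if $X\mathcal K=\{0\}$. We abbreviate

$$\lambda_c:=\lambda_{\max}^{X\mathcal K}(S_A^\top S_A-cI).$$

## III. Encoded Programs over General and Convex Sets

The first result is the main theorem of [1], where it is stated for convex $C$ and $0\le c\le\beta$.

*Theorem 1:* Suppose that the rows of $S$ form a tight frame. For every set $C$ and every $c\in\mathbb R$,

$$\eta^*(S;X,y;A)\le\left(1+\frac{2\lambda_{\max}^{X\mathcal K}(S_A^\top S_A-cI)}{\beta-\lambda_{\max}(S_A^\top S_A)}\right)^2.$$

*Corollary 1:* In the setting of Theorem 1, with $L:=\max_{|A|=e}\|S_A^\top S_A\|_2$,

$$\gamma(S,e)\le\left(\frac{\beta}{\beta-L}\right)^2.$$

Both are proved in Appendix A. The only properties of $\hat\theta$ used there are $\hat\theta\in C$ and $\widetilde g(\hat\theta)\le\widetilde g(\theta^*)$. The theorem therefore applies to sparsity, rank and integrality constraints. It also applies to any feasible iterate of a solver whose encoded objective has fallen to $\widetilde g(\theta^*)$.

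The argument of [1] cannot be freed from convexity in this way, because its intermediate estimate

$$\|X(\hat\theta-\theta^*)\|\le\frac{2\lambda_c}{\mu}\|X\theta^*-y\|$$

is false for general $C$. For example, take $n=d=1$, $X=1$, $y=0$, $C=\{-1,1\}$, $A=\emptyset$ and $c=0$. With $\theta^*=1$ and $\hat\theta=-1$, the left side is $2$ and the right side is $0$. Theorem 1 gives the correct value $\eta^*=1$.

When $C$ is convex, one optimality condition gives a stronger conclusion. Let $\kappa(Q)$ denote the ratio of the largest to the smallest singular value of $Q$.

*Theorem 2:* Let $C$ be convex.

1) If the rows of $S$ form a tight frame, then for every $c\in\mathbb R$,
$$\eta^*(S;X,y;A)\le1+\left(\frac{\lambda_c}{\mu}\right)^2.$$

2) For any encoding matrix $S$, with $\kappa=\kappa(S_{A^c})$,
$$\eta^*(S;X,y;A)\le\frac14\left(\kappa+\frac1\kappa\right)^2.$$

*Corollary 2:* If $C$ is convex and the rows of $S$ form a tight frame, then with $L$ as in Corollary 1,

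$$\gamma(S,e)\le1+\frac{L^2}{4\beta(\beta-L)}.$$

Appendix B contains the proofs. For $C=\mathbb R^d$, part 2 is known [7, Proposition 4.1]. When $L/\beta$ is small, Corollary 1 bounds the excess error $\gamma-1$ by about $2L/\beta$, and Corollary 2 bounds it by about $(L/2\beta)^2$.

## IV. Matching Lower Bound for Unconstrained Optimization

The usual extremal vectors for the Kantorovich inequality [9, §7.4] show that part 2 of Theorem 2 is attained for every encoding matrix.

*Theorem 3:* For $C=\mathbb R^d$ and any encoding matrix $S$,

$$\gamma(S,e)=\max_{|A|=e}\ \frac14\left(\kappa(S_{A^c})+\frac1{\kappa(S_{A^c})}\right)^2.$$

The construction is in Appendix C.

The lower bound stated in [1, Theorem 4] is $\frac14(1+\kappa)^2$, where $\kappa=\max_{|A|=e}\kappa(S_{A^c})$. This exceeds the value in Theorem 3 whenever $\kappa>1$, so it cannot hold as stated. For instance, let $S=[I_2\ \ I_2]^\top$, with one row per node and $e=1$. Then $\kappa=\sqrt2$ and $\gamma=9/8$, whereas $\frac14(1+\sqrt2)^2>1.45$. The last display of [1, Appendix E] evaluates the squared norm of $(\frac12,0,\dots,0,\frac\kappa2)$ as $\frac14(1+\kappa)^2$ in place of $\frac14(1+\kappa^2)$. The design principle drawn there remains valid: a good code must keep every surviving submatrix well conditioned.

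## Appendix A
## Proofs of Theorem 1 and Corollary 1

Let $a=X\theta^*-y$, $b=X\hat\theta-y$ and $u=b-a\in X\mathcal K$. If $u=0$, then $\eta^*=1$. Otherwise write

$$Mu=\tau u-z,\qquad z\perp u. \tag{4}$$

Then $\tau=\langle u,Mu\rangle/\|u\|^2\ge\mu$. By (3), $z$ is the component of $(S_A^\top S_A-cI)u$ orthogonal to $u$, so

$$\|z\|\le\lambda_c\|u\|\le\lambda_c\left(\|b\|+\|a\|\right). \tag{5}$$

Now

$$\begin{aligned}
0\ \ge\ \widetilde g(\hat\theta)-\widetilde g(\theta^*)
&=\langle M(b-a),\,b+a\rangle\\
&\overset{(a)}{=}\tau\left(\|b\|^2-\|a\|^2\right)-2\langle z,a\rangle\\
&\overset{(b)}{\ge}\left(\|b\|+\|a\|\right)\Big(\tau\left(\|b\|-\|a\|\right)-2\lambda_c\|a\|\Big),
\end{aligned}$$

where (a) uses (4), including $\langle z,b\rangle=\langle z,a\rangle$, and (b) uses the Cauchy–Schwarz inequality and (5). The first factor is positive because $u\neq0$. Hence

$$\|b\|\le\left(1+\frac{2\lambda_c}{\tau}\right)\|a\|\le\left(1+\frac{2\lambda_c}{\mu}\right)\|a\|,$$

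and squaring proves Theorem 1. ∎

For Corollary 1, we center the spectrum as in [1] by taking $c=L/2$. The eigenvalues of $S_A^\top S_A$ lie in $[0,L]$, so $2\lambda_c\le L$ and $\mu\ge\beta-L$. Thus $1+2\lambda_c/\mu\le\beta/(\beta-L)$. ∎

## Appendix B
## Proofs of Theorem 2 and Corollary 2

Keep $a$, $b$ and $u$ as above, and again assume $u\ne0$. The decomposition (4) and the inequality $\tau\ge\mu$ hold for any $S$. Put $\rho=\|z\|/(\tau\|u\|)$.

Since $C$ is convex, the derivative of $\widetilde g$ at $\hat\theta$ in the direction $\theta^*-\hat\theta$ is nonnegative. That is, $\langle Mu,b\rangle\le0$. By (4),

$$\tau\langle u,b\rangle\le\langle z,b\rangle=\langle z,a\rangle\le\|z\|\|a\|.$$

Consequently,

$$\|b\|^2-\|a\|^2=2\langle u,b\rangle-\|u\|^2\le2\rho\|u\|\|a\|-\|u\|^2\le\rho^2\|a\|^2,$$

so $\eta^*\le1+\rho^2$. For a tight frame, (5) gives $\rho\le\lambda_c/\mu$, which proves part 1.

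Part 2 now follows from the Kantorovich inequality, whose standard proof we include. With $\nu=\lambda_{\max}(M)$,

$$1+\rho^2\overset{(a)}{=}\frac{\|Mu\|^2}{\tau^2\|u\|^2}\overset{(b)}{\le}\frac{(\mu+\nu)\tau-\mu\nu}{\tau^2}\overset{(c)}{\le}\frac{(\mu+\nu)^2}{4\mu\nu}.$$

Here (a) is the Pythagorean theorem applied to (4), (b) holds because $(M-\mu I)(\nu I-M)$ is positive semidefinite, and (c) is equivalent to $\big((\mu+\nu)\tau-2\mu\nu\big)^2\ge0$. Since $\kappa^2=\nu/\mu$, the last expression equals $\frac14(\kappa+1/\kappa)^2$. ∎

For Corollary 2, (3) gives $\kappa^2\le\beta/(\beta-L)$. The function $\kappa+1/\kappa$ increases on $[1,\infty)$, so part 2 yields

$$\gamma(S,e)\le\frac{(2\beta-L)^2}{4\beta(\beta-L)}=1+\frac{L^2}{4\beta(\beta-L)}.\qquad∎$$

## Appendix C
## Proof of Theorem 3

By Theorem 2, it suffices to attain $\frac14(\kappa+1/\kappa)^2$ for each fixed $A$, where $\kappa=\kappa(S_{A^c})$. This is trivial if $\kappa=1$. Otherwise, let $p$ and $q$ be orthonormal eigenvectors of $M$ for its extreme eigenvalues $\mu$ and $\nu$, respectively. Set

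$$x=\sqrt\nu\,p+\sqrt\mu\,q,\qquad y=\sqrt\nu\,p-\sqrt\mu\,q,\qquad X=[\,x\ \ 0\ \cdots\ 0\,].$$

Since $\langle x,My\rangle=\nu\mu-\mu\nu=0$, every solution of (2) has $X\hat\theta=0$. Thus $g(\hat\theta)=\|y\|^2=\mu+\nu$. The optimal value of (1) is

$$g(\theta^*)=\|y\|^2-\frac{\langle x,y\rangle^2}{\|x\|^2}=\mu+\nu-\frac{(\nu-\mu)^2}{\mu+\nu}=\frac{4\mu\nu}{\mu+\nu}.$$

The ratio of the two values is $(\mu+\nu)^2/(4\mu\nu)=\frac14(\kappa+1/\kappa)^2$. ∎
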